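# The Subsample Complexity of Sparse Subspace Clustering: Sharp Exponents for Three or More Random Subspaces, and an Exception for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable variants of sparse subspace clustering (SSC) represent all $N$ data points by LASSO over a subsample. We determine how large the subsample must be for the subspace detection property to hold. We work in the noiseless fully random model, with a fixed number $L$ of $d$-dimensional subspaces of $\mathbb R^M$, $d/M\to\theta<1/2$, and $d^\gamma$ points on each subspace. The LASSO parameter is fixed in advance or tuned over a grid of polynomial size. For $L\ge3$, the best possible selection needs $N^{\theta}$ points and uniform sampling needs $N^{\theta/(1-\theta)}$. Both exponents are exact up to an error that vanishes as $\gamma\to\infty$. The first lower bound holds for every selection rule, including rules that know the labels. For $L=2$ it fails: $d^{O(1)}$ points suffice, with an exponent independent of $\gamma$. Our upper bounds for selection are existence results that use the labels.

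## 1 Introduction

SSC [2] writes each data point as a sparse combination of the others and clusters the resulting graph. Its standard correctness criterion is the subspace detection property (SDP): every point uses some other point, and only points of its own subspace. To avoid quadratic cost, the S⁵C algorithm of Matsushima and Brbić [1] restricts all representations to one greedily selected subsample. They state that $\tilde O(dL+L^2)$ selected points give SDP, independently of $N$, and they argue that selection improves on random sampling.

Their hypotheses require almost orthogonal subspaces. This leaves two questions. Can a bound independent of $N$ extend to subspaces at constant angles, perhaps with a better selection rule? How much can selection gain over random sampling?

We answer both for random subspaces with $d/M\to\theta<1/2$ and $d^\gamma$ points on each, where $\gamma$ is a large constant. For $L\ge3$, no rule achieves SDP with substantially fewer than $N^\theta$ points, for any LASSO parameter in a prescribed polynomial-size grid. This exponent is attained, while the exponent of uniform sampling is $\theta/(1-\theta)$. For example, at $\theta=1/3$ the two sizes are about $N^{1/3}$ and $N^{1/2}$.

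A short calculation suggests these exponents. With $m$ selected points, the LASSO parameter can be at most about $\sqrt{2\log m/d}$, or some representation vanishes. Two points from different subspaces have a larger correlation with probability about $m^{-1/\theta}$. Uniform sampling must avoid this event for $Nm$ pairs. Selection only needs a typical candidate to avoid it for $N$ pairs.

This calculation does not prove a lower bound, and for two subspaces its conclusion about selection is false. If the selected points lie very close to a hyperplane and the parameter is small, almost all residuals point in one direction. We show that this removes the dependence on $N$ when $L=2$. The main step of the lower bound shows that a third subspace rules out every such degenerate selection.

### 1.1 Related work

**Algorithmic aspect.** Subsamples for SSC have been chosen uniformly [5], by subgradients [1], by farthest-first search [6] and by nonuniform sampling [7]. Our main lower bound concerns the shared LASSO formulation, so it does not depend on how the subsample is found. Li, Hannig and Mukherjee [8] use a small sample with a different affinity matrix, to which our results do not apply.

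**Theoretical aspect.** For the full dictionary on random subspaces, Soltanolkotabi and Candès [3] and Wang and Xu [4] give sufficient conditions of the form $d/M\le c\log(n/d)/\log N$, where $n=N/L$. You et al. [6] show that $dL$ exemplars suffice for the equality-constrained program on independent subspaces. Wainwright [9] proves necessary conditions for LASSO support recovery with a Gaussian design, but there the design cannot be selected. We know of no earlier lower bound that grows with $N$ and covers all selected subsamples. Table 1 compares the results.

Table 1: Dictionary sizes for subspace detection. The last three rows assume $\theta<1/2$ and large $\gamma$.

| | Subspaces | Dictionary | Sufficient | Necessary |
|---|---|---|---|---|
| [3, 4] | random | all points | $N$ | – |
| [6], equality constraint | independent | selected | $dL$ | – |
| [1], as stated | almost orthogonal | selected or uniform | $\tilde O(dL+L^2)$ | – |
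| Theorems 1, 3 | random, $L\ge3$ | best selection | $N^{\theta+\eta}$ | $N^{\theta-\eta}$ |
| Theorems 2, 3 | random, $L\ge3$ | uniform | $N^{\theta/(1-\theta)+\eta}$ | $N^{\theta/(1-\theta)-\eta}$ |
| Theorem 4 | random, $L=2$ | best selection | $3d^{5/(1-2\theta)}$ | – |

The proofs borrow the sample compression argument [10], double sampling and ε-nets [11, 12], Anderson's inequality [13] and Gaussian hypercontractivity [14]. The contrast between two and three subspaces echoes Halmos's decomposition of two subspaces into small blocks [15] and the notion of a dimension expander [16].

## 2 Sparse subspace clustering on a subsample

Let $x_1,\dots,x_N$ be unit vectors in $\mathcal S_1\cup\dots\cup\mathcal S_L\subset\mathbb R^M$. The points on $\mathcal S_\ell$ form *class* $\ell$. Given $S\subset[N]$ and $\lambda>0$, the representation of $x_i$ solves, as in [1, Eq. (3)],

$$\min_c\ \frac12\Big\|x_i-\sum_{j\in S\setminus\{i\}}c_jx_j\Big\|^2+\lambda\|c\|_1. \tag{1}$$

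**Definition 1** (Subspace detection property). The pair $(S,\lambda)$ has SDP if, for every $i$, the solution of (1) is nonzero and is supported on the class of $x_i$.

Our lower bounds hold even if only one minimizer has to satisfy this condition. Our upper bounds hold for all minimizers.

**Definition 2** (Fully random model). Fix $L\ge2$, $\theta\in(0,1/2)$ and $\gamma>1$. Put $M=\lceil d/\theta\rceil$, $n=\lceil d^\gamma\rceil$ and $N=nL$. The subspaces are independent, uniformly distributed and $d$-dimensional. Each carries $n$ independent uniform unit vectors.

"With high probability" (w.h.p.) refers to $d\to\infty$. We write $P_\ell$ for the projection onto $\mathcal S_\ell$, and $\sigma$ for the uniform probability measure on its unit sphere. The *correlation* of $x$ and $y$ is $|\langle x,y\rangle|$.

## 3 Two selection rules

### 3.1 Pruned sampling

The first rule discards sampled points that are close to another class.

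**Algorithm 1** (input $\alpha\in(0,1)$)

1. Define $\lambda$ by $\sigma\{x:|\langle x,e\rangle|>\lambda\}=n^{-\alpha}\log^2n$, where $e$ is a unit vector of the subspace. Put $\lambda'=(1-d^{-1/4})\lambda$.
2. Draw a uniform subsample $S_0$ of size $\lceil N^\alpha\rceil$.
3. Obtain $S$ by deleting each point of $S_0$ whose correlation with some data point of another class exceeds $\lambda'$.

### 3.2 Slab sampling

The second rule is for $L=2$. It deliberately makes the subsample almost degenerate.

**Algorithm 2** (input $b<\gamma$)

1. Choose unit vectors $e_\ell\in\mathcal S_\ell$ with $P_2e_1=\kappa e_2$ and $P_1e_2=\kappa e_1$, where $\kappa$ is the smallest cosine of a principal angle.
2. Define $w$ by $\sigma\{x:|\langle x,e_1\rangle|\le w\}=d^b/n$. Put $\lambda=w^2$.
3. For $\ell=1,2$, select all points of class $\ell$ with $|\langle x,e_\ell\rangle|\le w$.

## 4 Theoretical guarantees

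All theorems use the model of Definition 2, and the appendices contain the proofs. A *grid* is a deterministic set $\Lambda$ of at most $N^{O(1)}$ positive numbers, which may be arbitrarily small.

### 4.1 Three or more subspaces

**Theorem 1** (Every selection). *Let $L\ge3$ and $0<\eta<\theta$. There is $\gamma_0(\theta,\eta)$ such that, for every fixed $\gamma\ge\gamma_0$ and every grid $\Lambda$, w.h.p. no pair $(S,\lambda)$ with $|S|\le N^{\theta-\eta}$ and $\lambda\in\Lambda$ has SDP.*

The subsample may depend on the data, the labels and the subspaces. Since $\gamma$ can be arbitrarily large, no fixed polynomial in $d$ and $L$ bounds the required size. In particular, S⁵C needs more than $N^{\theta-\eta}$ iterations for any batch size, and each iteration scans the unselected data.

**Theorem 2** (Uniform sampling). *Under the assumptions of Theorem 1, let $S$ be a uniform subsample of prescribed size at most $N^{\theta/(1-\theta)-\eta}$. Then w.h.p. $(S,\lambda)$ has SDP for no $\lambda\in\Lambda$.*

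**Theorem 3** (Matching upper bounds). *Let $L\ge2$, $\gamma>1$ and $\theta<\alpha<1$. Then w.h.p. the output $(S,\lambda)$ of Algorithm 1 has SDP. If $\alpha>\theta/(1-\theta)$, then w.h.p. the uniform subsample $(S_0,\lambda)$ has SDP.*

Thus selection improves on uniform sampling by a power of $N$, and Theorems 1–3 identify that power.

*Remark.* Theorem 2 of [1] assumes affinity $o(1)$ in our range of $n$, whereas random subspaces have affinity about $\sqrt{\theta d}$. Separately, its printed range of $\lambda$ is too wide. That range allows orthogonal subspaces with $n\approx de^d$ and $\lambda=1/9$. There, w.h.p., each point has correlation above $\lambda$ with at most $3ne^{-d/162}$ others, so nonzero representations require exponentially many selected points. We use no theorem from [1].

### 4.2 Two subspaces

**Theorem 4.** *Let $L=2$, $b=5/(1-2\theta)$ and $\gamma>b$. Then w.h.p. the output of Algorithm 2 has SDP and $|S|\le3d^b$.*

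The exponent $b$ does not depend on $\gamma$, so the assumption $L\ge3$ in Theorem 1 cannot be removed.

## 5 Conclusion

For polynomially many points on random subspaces with $\theta<1/2$, a subsample size independent of $N$ is possible for two subspaces and impossible for three. With three or more, the exponents of optimal selection and uniform sampling tend to $\theta$ and $\theta/(1-\theta)$ as $\gamma\to\infty$. These results concern the exact support of the LASSO solution. They do not bound the clustering error, and they do not apply to thresholded or equality-constrained representations. Whether the S⁵C rule itself attains the exponent $\theta$ remains open.

# Appendices

**Outline.** Appendix A collects preliminaries. Appendix B proves Theorems 1 and 2, Appendix C proves Theorem 3, and Appendix D proves Theorem 4.

## Appendix A: Preliminaries

Constants $c,C$ may depend on all fixed parameters, while $c_\theta,C_\theta$ depend only on $\theta$. A probability is *negligible* if it is $n^{-\omega(1)}$. Write $x_i=g_i/\|g_i\|$, with $g_i$ standard Gaussian in its subspace. W.h.p. all $\|g_i\|=(1+o(1))\sqrt d$.

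We use two standard bounds. In dimension $d$, we have $\sigma\{|\langle x,e\rangle|>t\}\le2e^{-dt^2/2}$. The singular values of a standard Gaussian $p\times q$ matrix with $p\ge q$ lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.

Anderson's inequality [13] says that adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set. Hence, for an isotropic Gaussian $y$ and any subspace $G$,

$$\mathbb P\{\max_i|\langle v_i,y\rangle|\le t\}\le\mathbb P\{\max_i|\langle P_{G^\perp}v_i,y\rangle|\le t\}. \tag{2}$$

For a finite set $A$ of unit vectors in $\mathcal S_\ell$, put $h(x)=\max_{a\in A}|\langle a,x\rangle|$ and $D(A)=\{v\in\mathcal S_\ell:h(v)\le1\}$. For a unit vector $x\in\mathcal S_\ell$, the *dual vector* $\nu(x)$ is the Euclidean projection of $x/\lambda$ onto $D(A)$. By LASSO duality, $\lambda\nu(x)$ is the residual of $x$ over the dictionary $A$.

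**Lemma 1.** *The dual vector $\nu=\nu(x)$ has the following properties.*

1. *It maximizes $\langle v,x\rangle-\frac\lambda2\|v\|^2$ over $D(A)$, and $\lambda\|\nu\|^2\le\langle\nu,x\rangle$.*
2. *$\nu-x/\lambda\in\operatorname{span}A$.*
3. *The LASSO solution is nonzero exactly when $h(x)>\lambda$. In that case $\langle\nu,x\rangle\ge1/h(x)$.*

*Proof.* Only the last inequality is not immediate from duality and $0\in D(A)$. Since $x/h(x)\in D(A)$, we have $\langle x/\lambda-\nu,\,x/h(x)-\nu\rangle\le0$. With $s=\langle\nu,x\rangle$ and $\|\nu\|^2\ge s^2$, this gives $(1/\lambda-s)(1/h(x)-s)\le0$. ∎

For $k\ne\ell$, let $B_{\ell k}=P_\ell P_k|_{\mathcal S_\ell}$. By Wachter's theorem [17], its spectral distribution converges in probability to a law on $[0,1]$ with mean $\theta$. This law has no atoms, because $\theta<1/2$. In particular, $\operatorname{tr}B_{\ell k}=(\theta+o(1))d$ w.h.p.

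**Lemma 2.** *There is $c_0=c_0(\theta)>0$, and for each fixed $r\ge1$ there is $c_r>0$, such that w.h.p., for $\{\ell,j,k\}=\{1,2,3\}$:*

1. *$B_{\ell k}$ has fewer than $d/100$ eigenvalues below $c_0$.*
2. *$B_{\ell j}+B_{\ell k}\succeq c_0I$.*
3. *No subspace $F\subset\mathcal S_\ell$ with $1\le\dim F\le r$ satisfies $\operatorname{dist}(Bu,F)\le c_r$ for all unit $u\in F$ and both $B\in\{B_{\ell j},B_{\ell k}\}$.*

*Proof.* Divide $[0,1]$ into intervals of length $\delta$, so short that any $3r$ of them have limiting mass below $1/200$. Choose at most $3r$ intervals for each of the two operators.

Given $\mathcal S_\ell$ and the spectra, the corresponding spectral subspaces are independent and uniformly distributed. W.h.p. their dimensions are below $d/100$. The Gaussian singular value bound then shows that their principal cosines are at most $1/4$ w.h.p. So no unit vector is within $1/10$ of both. There are only boundedly many choices of intervals, so this holds for all of them at once.

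Taking $r=1$, the first interval and $c_0=\delta/100$ proves parts 1 and 2.

For part 3, suppose $F$ is such a subspace and diagonalize $P_FB|_F$. Each unit eigenvector $u$ satisfies $\|Bu-\beta u\|\le c_r$ for its eigenvalue $\beta$. It is therefore within $c_r/\delta$ of the spectral subspace of three intervals around $\beta$. Thus every unit vector of $F$ is within $\sqrt r\,c_r/\delta$ of a spectral subspace of each operator. This is impossible for $c_r=\delta/(10\sqrt r)$. ∎

## Appendix B: Lower bounds

Deleting whole classes preserves SDP, so we keep only classes 1, 2 and 3. We condition on subspaces satisfying Lemma 2 and the trace estimate. Put $\xi=\gamma^{-1/2}$, so that $d=n^{\xi^2+o(1)}$. We assume $\xi\le0.1$ is sufficiently small in terms of $\theta$ and $\eta$.

Let $A_\ell$ be the selected points of class $\ell$, and let $m_\ell=|A_\ell|$. On $\mathcal S_\ell$, define $h$ and $\nu$ using $A_\ell$. Put

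$$W_\ell=\{v\in\mathcal S_\ell:\ \|v\|\le1/\lambda,\ \ |\langle v,a\rangle|\le1\text{ for all }a\in A_1\cup A_2\cup A_3\}.$$

Call a unit vector $x\in\mathcal S_\ell$ *good* if $h(x)>\lambda$ and $\nu(x)\in W_\ell$. By the optimality conditions of (1), SDP implies that every unselected data point is good. Call $(S,\lambda)$ *almost good* if the good points have measure at least $1-n^{-1/3}$ in each subspace.

The proof has three steps. Lemmas 3 and 4 show that the dual vectors cannot collapse onto a few directions. Lemmas 5–7 deduce that a point of another class is likely to violate their constraints. A union bound over subsamples finishes the argument.

### B.1 Dual vectors cannot collapse

For a compact set $V$, choose $v_1,v_2,\ldots\in V$ greedily, each as far as possible from the span of its predecessors. Let $t_1\ge t_2\ge\cdots$ be these distances, and let $e_i$ be the Gram–Schmidt vectors. Put $F(V,t)=\operatorname{span}\{v_i:t_i>t\}$. These subspaces are nested, and all of $V$ lies within $t$ of $F(V,t)$.

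Write $\tilde V=\operatorname{conv}(\pm V)$. Since $|\langle v,e_i\rangle|\le t_i$ for $v\in V$, induction gives $t_ie_i\in2^{i-1}\tilde V$. If $F=F(V,t)$ has dimension at most $r$, it follows that

$$u\in(2^r/t)\tilde V\ \text{ for unit }u\in F,\qquad P_Fv\in2^r\tilde V\ \text{ for }v\in V. \tag{3}$$

**Lemma 3.** *Fix $0<\varepsilon<1/2$ and put $r(\varepsilon)=\lceil4\gamma/\varepsilon\rceil$. W.h.p., whenever all $m_\ell\ge0.9d$, every compact $V\subset W_\ell$ satisfies $\dim F(V,d^{1/2+\varepsilon})<r(\varepsilon)$.*

*Proof.* Write $r=r(\varepsilon)$ and $q=\lceil0.9d\rceil$, and suppose the conclusion fails. Then $U=(e_1,\dots,e_r)$ is an orthonormal frame in $\mathcal S_\ell$ with $|\langle e_i,a\rangle|\le2^rd^{-1/2-\varepsilon}$ for all selected $a$.

Take $q$ selected points from each class, and let $Y$ have their Gaussian representatives as rows. Then $\|YU\|_F\le Cd^{1/2-\varepsilon}$. W.h.p., all of the at most $n^{3q}$ possible matrices satisfy $\|Y\|\le C\sqrt{d\log n}$.

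Orthonormal $r$-frames have a $d^{-\varepsilon}$-net in Frobenius norm of size $(Cd^\varepsilon)^{rd}$. Some frame $U'$ in the net therefore satisfies

$$\|YU'\|_F\le Cd^{1/2-\varepsilon}\sqrt{\log n}. \tag{4}$$

Fix $U'$ and the row indices. The rows of $YU'$ are independent Gaussian vectors. Their covariances are $I_r$, $U'^\top B_{\ell j}U'$ and $U'^\top B_{\ell k}U'$, each occurring $q$ times. By Lemma 2(2), the last two matrices together have at least $r$ eigenvalues of size at least $c_0/3$.

So $YU'$ has variance at least $c_0/3$ in at least $2qr$ orthogonal directions. Hence (4) has probability at most $d^{-(1.8\varepsilon-o(1))rd}$. The union bound is $d^{(2.7\gamma-0.8\varepsilon r+o(1))d}=o(1)$. ∎

The next lemma is the one that fails for two subspaces.

**Lemma 4.** *Fix $0<\varepsilon<1$. W.h.p., for every almost good $(S,\lambda)$ with all $m_\ell\ge0.9d$, each subspace has a set of good points of measure at least $1-2n^{-1/3}$ on which $\|\nu(x)\|\le d^{1+\varepsilon}$.*

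*Proof.* Put $t_*=d^{1/2+\varepsilon/2}$, $r=r(\varepsilon/2)$ and $F_\ell^*=F(W_\ell,t_*)$. By Lemma 3, $\dim F_\ell^*<r$.

Let $\Omega_\ell$ consist of the good $x$ with $\|P_{F^*_\ell}x\|\le\log n/\sqrt d$. Its measure is at least $1-2n^{-1/3}$. Let $V_\ell\subset W_\ell$ be the closure of $\nu(\Omega_\ell)$, and let $\rho$ be the largest norm in $V_1\cup V_2\cup V_3$. Suppose that $\rho>d^{1+\varepsilon}$.

For $C\ge1$, $v\in C\tilde V_\ell$ and $x\in\Omega_\ell$, decomposing along $F_\ell^*$ gives

$$|\langle v,x\rangle|\le\|v\|\log n/\sqrt d+Ct_*. \tag{5}$$

With Lemma 1(1), this yields $\lambda\rho^2\le2\rho\log n/\sqrt d$.

*Claim.* Let $t=\rho(\log n)^{-a}$ for a fixed $a>0$, and let $F=F(V_\ell,t)$. Then every $w\in D(A_\ell)$ with $\|w\|\le\rho$ satisfies

$$\operatorname{dist}(w,F)\le C\sqrt{t\rho}\,\log n. \tag{6}$$

To prove this, note that $t\ge\sqrt d\,t_*$, so $\dim F<r$. Put $w'=P_{F^\perp}w$. The unit vectors with

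$$\|P_Fx\|\le t/(\rho\sqrt d),\qquad\langle w',x\rangle\ge\|w'\|/\sqrt d$$

have measure at least $c(t/\rho)^r>2n^{-1/3}$. Choose one such $x$ in $\Omega_\ell$.

By (3), we can apply (5) to $P_{F^\perp}\nu(x)$, whose norm is at most $t$. Thus $\langle\nu(x),x\rangle\le Ct\log n/\sqrt d$. Comparing $\nu(x)$ with $sw$ in Lemma 1(1), for $0\le s\le1$, gives

$$s(\|w'\|-t)-s^2\rho\log n\le Ct\log n.$$

Taking $s=\sqrt{t/\rho}$ proves the claim.

Now put $\tau_j=\rho(\log n)^{-4^j}$. The sum $\sum_\ell\dim F(V_\ell,\tau_j)$ is nondecreasing in $j$ and lies in $[1,3r)$. So for some $1\le j\le3r$ we have $F(V_\ell,\tau_j)=F(V_\ell,\tau_{j+1})=:F_\ell$ for all $\ell$.

If $v\in V_\ell$, then $P_kv\in D(A_k)$ and $\|P_kv\|\le\rho$. Use (3) at scale $\tau_j$ and (6) at scale $\tau_{j+1}$. Every unit $u\in F_\ell$ then satisfies

$$\operatorname{dist}(P_ku,F_k)\le C\tau_j^{-1}\sqrt{\tau_{j+1}\rho}\,\log n\le C(\log n)^{-3}.$$

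Applying this twice gives $\operatorname{dist}(B_{\ell k}u,F_\ell)=o(1)$ for both $k\ne\ell$. Some $F_\ell$ is nonzero, which contradicts Lemma 2(3). ∎

### B.2 Dual vectors detect other classes

Let $g\sim N(0,I_d)$, and let $\omega$ be an independent auxiliary random variable. A *test* consists of a vector $f=f(g,\omega)\in\mathbb R^d$ and a $d\times d$ matrix $J$ such that

$$\|f\|\le d^{2/3},\qquad\|J\|\le K,\qquad\|J\|_F^2\ge d/K.$$

Here $K=K(\theta)$ is a sufficiently large constant. The test has *level* $\beta$ if

$$s(f,J):=\frac{\mathbb E\langle f,Jg\rangle}{\sqrt d\,\|J\|_F}\ge\frac1{\sqrt{2\beta\log n}}.$$

A test of level $\beta$ also has every larger level. We identify each $\mathcal S_\ell$ with $\mathbb R^d$ when needed.

**Lemma 5.** *Let a test have level $\beta\in[\xi,3]$, and put $p=n^{-\beta-30\xi}$. Let $y_1,\dots,y_m$ be independent $N(0,I_d/d)$ vectors. Except with probability $n^{-\omega(1)m}$ over these vectors,*

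$$\mathbb P_{g,\omega}\{\max_j|\langle f,y_j\rangle|>1+\xi\}\ge\min(d^{-2},mp/2).$$

*The bound is uniform over tests and over $m$.*

*Proof.* First take one vector $y=y_0/\sqrt d$, and assume only $s(f,J)\ge(1-o(1))(2\beta\log n)^{-1/2}$. We show that the probability is at least $p$ outside a negligible set of $y$.

Replace $f(g,\omega)$ by $\epsilon f(\epsilon g,\omega)$, where $\epsilon$ is a random sign. This preserves $s(f,J)$ and the law of $|\langle f,y\rangle|$, and it makes $\mathbb Ef=0$.

Put $t=(1+3\xi)\sqrt{2\beta\log n}$ and $\tau=t/\|J\|_F=O(\sqrt{\log n/d})$. Couple $g$ with $y_0$ by

$$g=u+\Sigma^{1/2}z,\qquad u=\tau J^\top y_0,\qquad\Sigma=I-\tau^2J^\top J,$$

where $z$ is an independent standard Gaussian vector.

We use two facts from [14]. Conditional expectation given $y_0$ maps the $q$th Gaussian chaos of $g$ into that of $y_0$, with norm at most $(\tau\|J\|)^q$. On the $q$th chaos, the $L^k$ norm is at most $k^{q/2}$ times the $L^2$ norm for $k\ge2$. The latter extends to vector-valued functions by Minkowski's inequality.

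With $H=\mathbb E[fg^\top]$, these facts give

$$\mathbb E[f\mid y_0]=\tau HJ^\top y_0+R,\qquad\|R\|_{L^k}\le\sum_{q\ge2}(\sqrt k\,\tau K)^qd^{2/3}.$$

Taking $k=\log n$ shows that $\|R\|\le d^{-1/4}$ outside a negligible set.

Bessel's inequality gives $\|H\|_F\le d^{2/3}$. So the quadratic form $\tau d^{-1/2}y_0^\top HJ^\top y_0$ has mean $t\,s(f,J)$ and standard deviation $O(d^{-1/3}\sqrt{\log n})$. By the same moment bound, outside a negligible set we have

$$\mathbb E[\langle f,y\rangle\mid y]\ge1+2\xi,\qquad\|y\|\le2,\qquad\|u\|^2=(1+o(1))t^2.$$

Fix such a $y$. Since $|\langle f,y\rangle|\le2d^{2/3}$, the event $\langle f,y\rangle>1+\xi$ has conditional probability at least $2/d$.

The logarithm of the density of $N(u,\Sigma)$ with respect to $N(0,I)$, evaluated at $g$, is

$$\tfrac12\|u\|^2+\langle u,\Sigma^{1/2}z\rangle-\tfrac12\big(\tau^2\|Jz\|^2+\log\det\Sigma\big).$$

The last term is $o(\log n)$ outside a negligible event. The middle term exceeds $2\|u\|\sqrt{\log d}$ with probability at most $d^{-2}$. Changing measure, the probability of $\langle f,y\rangle>1+\xi$ under $g\sim N(0,I)$ is at least

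$$d^{-1}\exp\big(-t^2/2-2t\sqrt{\log d}-o(\log n)\big)\ge p.$$

For general $m$, reveal the $y_j$ in order. Let $U_j$ be the event that $|\langle f,y_i\rangle|>1+\xi$ for some $i\le j$. While $\mathbb P(U_j)<d^{-2}$, replacing $f$ by $f\mathbf 1_{U_j^c}$ changes $s(f,J)$ by at most $d^{-5/6}$, by Cauchy–Schwarz.

The one-vector case then gives $\mathbb P(U_{j+1})\ge\mathbb P(U_j)+p$, except with negligible conditional probability. At least half the steps are exceptional with probability at most $2^mn^{-\omega(1)m}$. ∎

**Lemma 6.** *W.h.p. the following holds for every set $A$ of $n^\alpha$ points from one class with $\alpha\ge36\xi$, and every subspace $F$ of that class's subspace. No test whose vector takes values in $P_{F^\perp}D(A)$ has level $\alpha-35\xi$.*

*Proof.* We first show that w.h.p., for all $q\ge1$, no set

$$Z=\{y:|\langle v_i,y\rangle|\le1\text{ for }i\le q\}$$

with $\sigma(Z)\le n^{-3}$ contains $4qd$ points of the class.

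Draw $n^2$ additional points. If such a $Z$ exists, it avoids all of them with probability at least $1/2$. One slab has at most $(2(n+n^2)+1)^d\le n^{3d}$ traces on the combined sample, by counting cells of a hyperplane arrangement. A fixed trace of size at least $4qd$ lies in a random $n$-subset with probability at most $n^{-4qd}$. By exchangeability, the failure probability is at most $\sum_q2n^{-qd}=o(1)$ for each class.

Now suppose that a test as in the statement exists, and put $q=\lfloor|A|/(4d)\rfloor$. By Lemma 5 with $m=1$, outside a negligible set of $y\sim N(0,I/d)$,

$$\mathbb P\{|\langle f,y\rangle|>1\}\ge n^{5\xi}/(2|A|)\ge n^{4\xi}/q.$$

Sampling $f$ independently $q$ times gives vectors $v_1,\dots,v_q\in D(A)$ for which $\{y:\max_i|\langle P_{F^\perp}v_i,y\rangle|\le1\}$ has negligible Gaussian measure. By (2), so does the corresponding set $Z$.

The set $Z$ is star-shaped and $\mathbb P\{\|y\|\le1\}\ge1/2$, so $\sigma(Z)$ is negligible too. But $Z\supset A$, a contradiction. ∎

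Call $(A_1,\lambda)$ *$\beta$-exposed to class $k$* if there is a test of level $\beta$, with $g\in\mathcal S_1$ and $J:\mathcal S_1\to\mathcal S_k$, of the form

$$f=\chi\,P_{G^\perp}P_k\,\nu(x).$$

Here $G\subset\mathcal S_k$ is a subspace, $\chi=\chi(g,\omega)\in[0,1]$, and $x=x(g,\omega)$ has density at most $d$ with respect to $\sigma$. Given the subspaces, this property depends only on $(A_1,\lambda)$.

**Lemma 7.** *W.h.p. the following holds. Let $(S,\lambda)$ be almost good, with $m_1=\min_\ell m_\ell=n^\alpha$ and $\alpha\le2\theta$. Then $(A_1,\lambda)$ is $(\alpha/\theta+C_\theta\sqrt\xi)$-exposed to class 2 or class 3. The same holds with the classes permuted.*

*Proof.* **Case 1: $m_1<0.9d$.** Most $x$ satisfy $h(x)\le h_0:=2\sqrt{\log d/d}$. Most $x$ are also good, so $\lambda<h_0$.

Take $G=P_2\operatorname{span}A_1$, $J=P_{G^\perp}P_2|_{\mathcal S_1}$, $x=g/\|g\|$ and $\chi=\lambda/h_0$. By Lemma 1(2), $f=Jx/h_0$. By Lemma 2(1), $\|J\|_F^2\ge0.09c_0d$. Hence

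$$s(f,J)=(1-o(1))\|J\|_F/(dh_0)\ge c_\theta/\sqrt{\log d},$$

so the test has level $C_\theta\xi^2$.

**Case 2: $m_1\ge0.9d$.** Put $F=F(W_1,d^{2/3})$, $r=r(1/6)$ and $\varepsilon=1/(3r)$. By Lemma 3, $\dim F<r$.

Let $\omega$ be a standard Gaussian vector in $F$, conditioned on $\|\omega\|\le d^{-2\varepsilon}$. The conditioning event has probability at least $cd^{-2/3}$. Put $g'=P_{F^\perp}g+\omega$ and $x=g'/\|g'\|$, so that $x$ has density at most $d$. Define

$$f_1=P_{F^\perp}\nu(x)\,\mathbf 1\{\|P_{F^\perp}\nu(x)\|\le d^{2/3}\}.$$

By Lemma 4, except with probability $2dn^{-1/3}$, the point $x$ is good and $\|\nu(x)\|\le d^{1+\varepsilon}$. The indicator is then 1, and Lemma 1(3) gives

$$\langle f_1,g\rangle=\langle\nu(x),g'\rangle-\langle\nu(x),\omega\rangle\ge\|g'\|^2/h(g')-d^{1-\varepsilon}.$$

With probability $1-o(1)$, we have $\|g'\|^2=(1+o(1))d$ and $h(g')\le\sqrt{2\log m_1}+1$. The exceptional event from Lemma 4 contributes $o(1)$ to the expectation, by Cauchy–Schwarz. Therefore

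$$\mathbb E\langle f_1,g\rangle\ge(1-o(1))\Gamma,\qquad\Gamma:=d/\sqrt{2\alpha\log n}. \tag{7}$$

For $k\in\{2,3\}$, take $G=P_kF$ and $f=P_{G^\perp}P_kf_1$, which has the required form. Since $\dim G<r$, whenever $\|J\|\le K$ we have

$$\mathbb E\langle f,Jg\rangle=\mathbb E\langle P_kf_1,Jg\rangle+O(d^{2/3}). \tag{8}$$

*Suppose first that $\alpha\le\sqrt\xi$.* Put $J_k=P_k(B_{12}+B_{13})^{-1}$. Then $\|J_k\|\le1/c_0$ and $\|J_k\|_F^2\ge\operatorname{tr}B_{1k}/4$. Moreover,

$$\sum_{k=2,3}\langle P_kf_1,J_kg\rangle=\langle f_1,g\rangle.$$

By (7) and (8), one of these two tests has level $9\alpha/c_0^2\le C_\theta\sqrt\xi$.

*Suppose now that $\alpha>\sqrt\xi$.* Put $\zeta=\sqrt{\xi/\alpha}\le\xi^{1/4}$ and $J'=I-\zeta B_{12}$. Then $\|J'\|_F\le\sqrt d\,(1-\zeta\theta+\zeta^2)$. Lemma 6 applied to $(f_1,J')$ gives

$$\mathbb E\langle f_1,J'g\rangle\le(1-\zeta\theta+O(\zeta^2))\,\Gamma,$$

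with an absolute implied constant. Subtracting this from (7) yields

$$\mathbb E\langle f_1,B_{12}g\rangle\ge(\theta-O(\zeta))\,\Gamma.$$

Take $k=2$ and $J=P_2|_{\mathcal S_1}$, so that $\|J\|_F^2=(\theta+o(1))d$. By (8), the test has level $(\alpha/\theta)(1+C_\theta\zeta)$. This suffices, because $\alpha\zeta\le\sqrt\xi$. ∎

### Proof of Theorems 1 and 2

*SDP implies almost good.* Fix $\lambda$ and an index set $S$ with all $m_\ell\le n/2$. Given the selected points, the remaining points are independent and uniform. So the probability that $(S,\lambda)$ has SDP without being almost good is at most $3\exp(-n^{2/3}/2)$. This bound survives a union bound over $\lambda\in\Lambda$ and all $S$ of size at most $\sqrt n$.

*Exposed subsamples fail.* Fix $\lambda$, a level $\beta\in[\xi,3]$, and the indices of $A_1$ and $A_k$, with $1\le m_1\le n/2$ and $m_k=m$. Let $y_1,\dots,y_m$ be the Gaussian representatives of $A_k$ divided by $\sqrt d$. Let $E$ be the event that $(A_1,\lambda)$ is $\beta$-exposed to class $k$ and that

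$$|\langle\nu(x_i),y_j\rangle|\le1+\xi\quad\text{for all }j\text{ and all unselected }x_i\text{ of class 1}. \tag{9}$$

On the high-probability event that all $\|g_i\|\le(1+\xi)\sqrt d$, SDP implies (9).

Condition on an exposed $A_1$ and fix a witnessing test. By (2), replacing $\nu(x_i)$ with $P_{G^\perp}P_k\nu(x_i)$ can only increase the probability of (9). By Lemma 5, except with probability $n^{-\omega(1)m}$ over the $y_j$, the points $x$ violating the modified constraints have $\sigma$-measure at least $d^{-1}\min(d^{-2},mp/2)$. There are at least $n/2$ independent unselected points. Hence

$$\mathbb P(E)\le n^{-\omega(1)m}+\exp\Big(-\frac n{2d}\min(d^{-2},mp/2)\Big),\qquad p=n^{-\beta-30\xi}. \tag{10}$$

*Theorem 1.* Take $\beta=1-\eta-30\xi$. Suppose that $|S|\le N^{\theta-\eta}$ and $(S,\lambda)$ has SDP. Relabel so that class 1 has the fewest selected points. Then

$$\alpha/\theta\le1-\eta/\theta+o(1)\le1-2\eta+o(1).$$

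For small $\xi$, the first step and Lemma 7 show that, outside an event of probability $o(1)$, some event $E$ occurs with $m_1\le m\le\sqrt n$.

For these parameters, the second term of (10) is at most $\exp(-mn^{\eta/2})$. So $\mathbb P(E)\le n^{-\omega(1)m}$. For each $m$, there are at most $6|\Lambda|mn^{2m}$ choices of classes, parameter and indices. Summing over $m\ge1$ gives $o(1)$.

*Theorem 2.* By Theorem 1, we may assume $|S|>N^{\theta-\eta}$. Condition on the index set $S$, which is independent of the data. W.h.p. all $m_\ell=(1+o(1))|S|/L$, so $\alpha\le\theta/(1-\theta)-\eta+o(1)$.

Apply the first step, Lemma 7 and (10) with $\beta=\alpha/\theta+C_\theta\sqrt\xi$. For small $\xi$,

$$nmp/d\ge n^{1-\alpha(1-\theta)/\theta-C_\theta'\sqrt\xi}\ge n^{\eta/2}.$$

Thus (10) is negligible. Only a union bound over $\Lambda$ and the class labels is needed. ∎

## Appendix C: Matching upper bounds

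The marginal density of a coordinate on the sphere is proportional to $(1-t^2)^{(d-3)/2}$. It follows that $\lambda^2=(2\alpha+o(1))\log n/d$, and that the caps at $\lambda$ and $\lambda'$ have asymptotically equal measure.

By Chernoff's bound, w.h.p. each data point has between $c\log^2n$ and $C\log^2n$ other points of its class in $S_0$ with correlation above $\lambda$. The same holds for $\lambda'$. Also, w.h.p. all pairwise correlations are at most $\mu=C\sqrt{\log n/d}$. We work on these events.

**Lemma 8.** *A set $S\subset S_0$ has SDP at $\lambda$ if every data point has correlation*

1. *above $\lambda$ with some other point of $S$ in its class, and*
2. *at most $\lambda'$ with all points of $S$ in other classes.*

*Proof.* Fix $x_i$. Let $T\subset S\setminus\{i\}$ index the points whose correlation with $x_i$ exceeds $\lambda'$. They lie in its class, $|T|\le C\log^2n$, and their Gram matrix is at least $I/2$.

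The solution $c$ of (1) restricted to $T$ is nonzero by condition 1. It satisfies

$$\frac{\|c\|_1^2}{2|T|}\le\|X_Tc\|^2\le\langle x_i,X_Tc\rangle\le\mu\|c\|_1.$$

So the residual has correlation at most $\lambda'+2\mu^2|T|<\lambda$ with each point of $S\setminus(T\cup\{i\})$. Hence $c$ is the unique solution of (1). ∎

### Proof of Theorem 3

Two points from different classes are independent and uniform on the sphere of $\mathbb R^M$. Their correlation exceeds $\lambda'$ with probability at most $n^{-\alpha/\theta+o(1)}$. If $\alpha>\theta/(1-\theta)$, a union bound over $O(n^{1+\alpha})$ pairs shows that Lemma 8 applies to $S_0$.

For $\alpha>\theta$, pruning enforces condition 2, so it remains to check condition 1. Fix a data point. Condition on $S_0$, on its subspace and on its class, assuming the events above within that class. Choose $q$ of its neighbors in $S_0$ at correlation above $\lambda$, where $q$ is a constant with $q(\alpha/\theta-1)>2$.

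Every signed sum $z$ of $j$ of these neighbors has $\|z\|^2=j+o(1)$. Outside a negligible event, $\|P_kz\|^2\le(\theta+o(1))j$ for all these sums and all other classes $k$.

Given the subspaces, a point of another class therefore has correlation above $\lambda'$ with $j$ specified neighbors with probability at most

$$2^{j+1}\exp\Big(-\frac{d\,j\lambda'^2}{2\theta+o(1)}\Big)=n^{-j\alpha/\theta+o(1)}.$$

If all $q$ neighbors are deleted, they split into blocks, each deleted by a distinct point of another class. Summing over partitions and points bounds this probability by $CN^qn^{-q\alpha/\theta+o(1)}\le n^{-2}$. A union bound over the data points completes the proof. ∎

## Appendix D: Two subspaces

**Lemma 9.** *Put $h_*=\sqrt{2(b-3)\log d/d}$. W.h.p., in each class, every $v=ze_\ell+u$ with $u\perp e_\ell$ that lies in $D(A_\ell)$, or in $D(A_\ell\setminus\{a\})$ for some $a$, satisfies*

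$$(1-1/d)|z|w+h_*\|u\|\le1. \tag{11}$$

*Proof.* For each unit vector $\hat u\perp e_\ell$ in $\mathcal S_\ell$, consider the region

$$(1-1/d)w\le\langle x,e_\ell\rangle\le w,\qquad\langle x,\hat u\rangle\ge h_*.$$

Its measure is at least $(d^b/n)(c/d)\,d^{-(b-3)-o(1)}=d^{2-o(1)}/n$. These regions have VC dimension $O(d)$.

The ε-net theorem [12] says that $C(\mathrm{VC}/\epsilon)\log(1/\epsilon)$ independent samples meet every region of measure at least $\epsilon$, except with probability at most $\epsilon$. Apply it to each half of the class. W.h.p. every region contains at least two data points, and these are selected.

By symmetry assume $z\ge0$. Testing $v$ against a remaining point of the region with $\hat u=u/\|u\|$ gives (11). If $u=0$, any $\hat u$ will do. ∎

### Proof of Theorem 4

W.h.p. each class has $(1+o(1))d^b$ selected points, and $\kappa\le\sqrt\theta+o(1)$. Consider a point $x$ of class 1; class 2 is symmetric. Let $\nu=ze_1+u$ be its dual vector over $A_1\setminus\{x\}$.

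Since $w=o(d^{-1/2})$, inequality (11) gives $\|\nu\|\le2/w+1/h_*<1/\lambda$. So the representation within class 1 is nonzero. For $y\in A_2$,

$$|\langle\nu,y\rangle|\le\kappa|z|w+|\langle u,y\rangle|. \tag{12}$$

It suffices to show that the right side is strictly below 1. Then $\nu$ is also the dual vector of (1), and every minimizer vanishes on $A_2$. Write $x_e=|\langle x,e_1\rangle|$.

*Points with $x_e>d^2w$.* The vectors $\pm e_1/w$ are feasible and $\lambda=w^2$. So Lemma 1(1) gives

$$|z|x_e+\|u\|\ge x_e/w-1/2.$$

Since $\|u\|\le1/h_*\le\sqrt d$, we obtain $|z|w\ge1-2d^{-3/2}$. Now (11) gives $\|u\|\le2/(dh_*)=o(1)$. Thus (12) is at most $\kappa+o(1)<1$.

*Points with $x_e\le d^2w$.* W.h.p. there are at most $2d^{b+2}$ of these, and every $y$ in class 2 has $\|P_1y\|^2\le\theta+o(1)$. Condition on the subspaces, on class 2, and on all $e_1$-coordinates in class 1.

The law of class 1 remains invariant under rotations of $\mathcal S_1$ that fix $e_1$. So the direction of $u$, if $u\ne0$, is uniform in $\mathcal S_1\cap e_1^\perp$. For fixed $\kappa'<1$, it follows that

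$$\mathbb P\{|\langle u,y\rangle|>\kappa'h_*\|u\|\}\le d^{-\kappa'^2(b-3)/\theta+o(1)}.$$

Our choice of $b$ gives $(b-3)/\theta>2b+2$. For $\kappa'$ close enough to 1, a union bound therefore covers all $O(d^{2b+2})$ pairs $(x,y)$. By (11), the right side of (12) is then at most $\max(\kappa d/(d-1),\kappa')<1$. ∎
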